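# A measurable Hoffman–Kruskal theorem and Lyapunov convexity for hyperfinite unimodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study measurable sets whose characteristic functions satisfy an infinite totally unimodular system. Each equation has finitely many terms and may link different points in a class of a hyperfinite equivalence relation. The measure is nonatomic and quasi-invariant. Consider a fractional solution whose nonintegral values are bounded away from 0 and 1. We prove that it can be replaced by a set with the same fluxes, and the same values of finitely many given integrals, if and only if its fluxes are integers. For controllable systems with a Slater point, this yields a convexity theorem of Lyapunov type and Kuhn–Tucker conditions for set functions. For periodic systems over the Bernoulli shift $[0,1]^\Gamma$ of an amenable group, we determine the range of the measure exactly.

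2020 Mathematics Subject Classification. 90C48, 28B05, 37A20, 05B35.

## 1. Introduction

Measurable sets do not form a convex family, and the optimization of set functions depends on Lyapunov's theorem to make up for this (see [6, 16]). Dorosiewicz [8] extended that theorem to sets subject to a unimodular system $C\chi_S(x)=\chi_U(x)$ and deduced optimality conditions, with transportation problems among his motivations. His constraints act separately at each point $x$. The constraints of transport, assignment and scheduling, however, link different points. Finite totally unimodular systems of this kind are covered by the Hoffman–Kruskal theorem [12]. We ask what remains of the two theorems for measurable systems.

A fractional solution no longer guarantees a feasible set. Laczkovich [15] constructed a 2-regular acyclic graph on a probability space with no measurable perfect matching. The closest positive result is due to Bowen, Kun and Sabok [3]. In a measure preserving bipartite graph, they show that a fractional perfect matching with hyperfinite, nowhere two-ended support lies in the closed convex hull of the measurable perfect matchings. Their theorem allows prescribed degrees, and [4] rounds flows with bounded error. These arguments rest on one-ended spanning trees [5, 20], which are now also available for quasi-invariant measures [2]. Min–max theorems for measurable matroids, with attainment under an expansion condition, are proved in [1].

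We treat arbitrary totally unimodular matrices with finite rows over a hyperfinite relation with a nonatomic quasi-invariant measure. There are three main results.

- A fractional solution whose nonintegral values are bounded away from 0 and 1 can be rounded to a single measurable set, keeping its fluxes and finitely many integrals, exactly when its fluxes are integers (Theorem 5.1).
- If the system is controllable and has a Slater point, the range of a vector integral over the feasible sets contains the relative interior of its fractional range (Corollary 5.3). The Kuhn–Tucker rule then holds for differentiable set functions (Theorem 6.1).
- For periodic systems over the Bernoulli shift of an amenable group, the attainable densities form an explicit finite union of relatively open rational polytopes. The formula fails for some system over every nonamenable group (Theorem 7.1).

For bipartite graphs, [3] does not need the fractional values to be bounded away from 0 and 1, so our theorem does not contain that one. Example 5.4 shows that this assumption cannot be dropped for general matrices.

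Section 2 describes the problems. Sections 3 and 4 are auxiliary. They use Seymour's decomposition theorem [19] to construct a substitute for one-ended spanning trees that works for every totally unimodular matrix (Theorem 4.3). Sections 5–7 contain the main results.

## 2. Optimization problems with nonlocal constraints

We make the following standing assumptions.

1. $X$ is a standard Borel space with a nonatomic probability measure $\mu$.
2. $E$ is a *hyperfinite* equivalence relation on $X$: it is an increasing union of Borel equivalence relations $E_n$ with finite classes. The measure is *quasi-invariant*: the union of the $E$-classes meeting a null set is null.
3. $Y$ is a standard Borel space, and $C:Y\times X\to\{0,\pm1\}$ and $b:Y\to\mathbb Z$ are Borel. Each row of $C$ has nonempty finite support inside one $E$-class, and each column has countable support. The matrix is *totally unimodular*: all finite square submatrices have determinant $0$ or $\pm1$.

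Assumption 2 holds, off a null set, for the orbits of a measure preserving action of a countable amenable group [17]. A $k$-tuple of sets is treated as one subset of $X\times\{1,\dots,k\}$.

We call the classes of $E_n$ the *$n$-tiles*. There are a nonatomic probability measure $\nu_n$ on the space of $n$-tiles and probability vectors $m_T$ such that

$$\int_X\psi\,d\mu=\int\sum_{x\in T}m_T(x)\psi(x)\,d\nu_n(T).\tag{2.1}$$

Null unions of classes are discarded without comment. Sets defined by quantifying over finite subsets of a class, and over rational vectors on them, are Borel by the Lusin–Novikov theorem [14].

**Definition 2.1.** A *fractional solution* is a measurable $f:X\to[0,1]$ satisfying $Cf=b$ on almost every class. The set of fractional solutions is denoted by $\mathcal K$. A set $S$ is *feasible* if $\chi_S\in\mathcal K$. We call $f\in\mathcal K$ *separated* if its values lie in $\{0,1\}\cup[\eta,1-\eta]$ for some $\eta>0$. It is a *Slater point* if its values lie in $[\eta,1-\eta]$.

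Given real set functions $F_0,\dots,F_s$, we consider the problem

$$F_0(S)\longrightarrow\min,\qquad F_i(S)\le0\quad(i=1,\dots,s),\qquad C\chi_S=b.\tag{2.2}$$

For $D\subset X$, let $L(D)$ be the space of real vectors $z$ with finite support in $D$ and $Cz=0$. It is the direct sum of its parts on the individual classes.

**Definition 2.2.** A *conserved vector* of $D$ is an integer vector $w\perp L(D)$ whose support is finite and lies in $D$ and in one class. The *fluxes* of $f\in\mathcal K$ are the numbers $\langle w,f\rangle=\sum_xw(x)f(x)$, where $w$ is a conserved vector of $D_f=\{0<f<1\}$.

Thus a flux cannot be changed by a finite modification of the solution inside $D_f$. The restriction of a row of $C$ to $D$ is always conserved, but there may be other conserved vectors. For circulations on a two-sided infinite path, the value on any single edge is conserved.

**Definition 2.3.** The system is *controllable* if every real solution of $Cz=0$ on a class agrees, on any given finite set, with some element of $L(X)$.

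The term is borrowed from systems theory [21].

**Example 2.4.** The following systems are totally unimodular and controllable. In (b) and (c), $X$ is the edge set of a locally finite graph whose components give the classes.

(a) *Pointwise systems*, as in [8]. Here the classes are finite.

(b) *Flows and bipartite matchings in one-ended graphs.* Let $C$ be the incidence matrix of a directed graph with one-ended components. Any finite vertex set in a component lies in a finite set $U$ with connected complement. Keep a circulation on the edges meeting $U$ and put zero elsewhere. The resulting divergence has finite support outside $U$ and sum zero, so a finite flow avoiding $U$ cancels it. The bipartite case follows by changing the signs of the rows on one side of each component.

(c) *Tensions.* Let the rows be the fundamental cycles of a Borel spanning forest with the same components as the graph. The kernel consists of the differences of potentials, and a potential can be truncated.

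(d) *Inequalities* $b\le B\chi_S\le b+1$, where $B$ is totally unimodular with finite rows and columns. Slack variables give $C=[B,-I]$. One truncates the original variables and recomputes the slacks.

## 3. Some properties of regular matroids

Everything in this section is finite, and the terminology follows [18]. The aim is the following theorem.

**Theorem 3.1.** *For every $k\ge1$ there is $r=r(k)$ with the following property. Let the ground set of a regular matroid be partitioned into blocks of size at most $k$, and suppose that*

$$\text{a circuit meeting a block in one or two elements is contained in that block.}\tag{3.1}$$

*Then, for any nonnegative weights, some subset carries at least $1/48$ of the total weight and contains no circuit with more than $r$ elements.*

We first pass to graphs. Seymour's theorem was used for a different selection problem in [7], and the cographic case below is Jaeger's argument [13].

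**Lemma 3.2.** *Every regular matroid has a random graphic restriction that contains each element with probability at least $1/12$.*

*Proof.* Loops and parallel elements can be added to a graphic matroid. We may therefore assume that the matroid is a set $A$ of nonzero vectors over $\mathbb F_2$.

Seymour's theorem [18, 19] states that $A$ is graphic, cographic or isomorphic to $R_{10}$, or else is a 1-, 2- or 3-sum of two smaller regular matroids. In the last case, gluing the representations of the summands gives regular sets $A_1,A_2$ of nonzero vectors such that, with $U'=\operatorname{span}A_1\cap\operatorname{span}A_2$,

$$A\subset A_1\cup A_2,\qquad |A_i|<|A|,\qquad \dim U'\le2,\qquad U'\setminus\{0\}\subset A_1\cap A_2.\tag{3.2}$$

We prove a stronger assertion by induction on $|A|$. *If $U$ is a subspace with $\dim U\le2$ and $U\setminus\{0\}\subset A$, there is a random graphic $R\subset A$ with $U\cap\operatorname{span}R=0$ that contains each $x\in A\setminus U$ with probability at least $1/12$.*

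In each basic case, $A$ is a union of three graphic subsets. For $R_{10}$, every single-element deletion is graphic. In a simple cographic matroid, a set of rank $\rho$ has at most $3\rho$ elements, so Edmonds' covering theorem gives three independent sets covering $A$. Choose one of the three subsets uniformly. Intersect it with the kernel of an independent, uniformly random linear projection onto $U$. A vector outside $U$ lies in this kernel with probability $1/|U|\ge1/4$, which proves the assertion.

Now assume (3.2). We may suppose that $U\setminus\{0\}\subset A_1$. Indeed, if $\dim U=2$, two of its nonzero vectors lie in $A_1$, say. The third lies in $A_1$ or in $A_2\cap\operatorname{span}A_1\subset U'$, hence in $A_1$.

Induction applied to $(A_1,U)$ and $(A_2,U')$ gives $R_1$ and $R_2$. Since $\operatorname{span}R_2\cap\operatorname{span}A_1=0$, the matroid $R_1\cup R_2$ is a direct sum of graphic matroids, and its span meets $U$ trivially. Every $x\in A\setminus U$ lies in $A_1\setminus U$ or in $A_2\setminus U'$. Hence $R=(R_1\cup R_2)\cap A$ has the required properties. □

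An *island* of a graph is a nonempty vertex set each of whose members has at most one neighbour outside it. Islands and their connection with bootstrap percolation are studied in [9].

**Lemma 3.3.** *Let $G$ be a nonempty loopless multigraph whose edges are partitioned into blocks of size at most $k$ satisfying (3.1). Put $q=(2k)^{2k}$ and $r=2k^2q+1$. Then $G$ has an island with at most $r$ vertices.*

*Proof.* Call a vertex set *closed* if every vertex outside it has at most one neighbour in it. Intersections of closed sets are closed. The closure of a set is obtained by repeatedly adding vertices with two neighbours in it. In particular, the closure of a connected set is connected.

If $Q$ is a block and $Z$ is a component of $G-Q$, then

$$\text{no edge of $Q$ has both ends in $Z$, and $Z$ is closed.}\tag{3.3}$$

Otherwise a path in $Z$, together with one or two edges of $Q$, would contradict (3.1).

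*Step 1. The closure of a connected set $U$ has at most $k|U|$ vertices.* Fix a spanning tree of $U$. If a block $Q$ avoids this tree, then $U$ lies in one component of $G-Q$. By (3.3), so does its closure, and the closure spans no edge of $Q$. The closure is thus connected and spans at most $k(|U|-1)$ edges.

*Step 2. Any set of at most $2k$ vertices lies in a closed set of size at most $q$.* Start with the family of its singletons, which are closed and connected. If the union of the current family is not closed, some vertex outside it has neighbours in two different members. Replace these two members by the closure of their union together with that vertex. By Step 1, the sum $\sigma$ of the sizes becomes at most $k(\sigma+1)\le2k\sigma$. There are at most $2k-1$ replacements, which gives the bound.

*Step 3. Finding the island.* A component of $G$ with at most $q$ vertices would suffice, so assume there is none. Choose a connected set $S$ of least size such that $|S|>q$ and at most $2k$ edges leave $S$.

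Suppose first that $|S|\le r$. By Step 2, the outside neighbours of $S$ lie in a closed set $Z$ with $|Z|\le q$. Then $S\setminus Z$ is an island.

Suppose now that $|S|>r$. For each vertex of $S$ with an outside neighbour, choose a subtree of $G[S]$ that contains it and has $q$ edges. The blocks meeting these trees contain at most $2k^2q$ edges, and $G[S]$ has more edges than that. Hence some block $Q$ has an edge in $G[S]$ and avoids all the trees.

The graph $G[S]-Q$ has at most $k+1$ components, and at least two by (3.3). If two components had more than $q$ vertices, one of them would meet at most $k$ of the edges leaving $S$. At most $2k$ edges would leave that component, contradicting minimality. Since $|S|>(k+1)q$, exactly one component $S'$ has more than $q$ vertices. It contains all the chosen trees.

The set $S\setminus S'$ is nonempty, has at most $kq$ vertices, and has no neighbours outside $S$. All its edges to $S'$ belong to $Q$. If one of its vertices had two neighbours in $S'$, a path in $S'$ avoiding $Q$ would give a cycle violating (3.1). So $S\setminus S'$ is an island. □

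*Proof of Theorem 3.1.* Condition (3.1) passes to restrictions. By Lemma 3.2, it suffices to retain a quarter of the weight of a graph. Keep all loops and disregard them from now on.

Remove islands of size at most $r$ successively until no vertex remains. Each vertex then has at most one neighbour in the later islands. Mark the vertices independently with probability $1/2$. Keep an edge inside an island if both its ends are unmarked. Keep an edge between two islands if its end in the earlier island is marked. Every edge is kept with probability at least $1/4$.

Consider a cycle of kept edges and the earliest island that it meets. If the cycle has a marked vertex there, both its edges at that vertex lead to the same neighbour, so it has length two. Otherwise the cycle cannot leave the island, so it has length at most $r$. Some outcome has at least the expected weight. □

## 4. Cores of hyperfinite systems

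We next show that, off a set of small measure, any finite modification of a solution can be imitated inside a single tile.

**Definition 4.1.** Let $D\subset X$ be Borel. A Borel set $H\subset D$ is an *$n$-core* of $D$ if, for every $n$-tile $T$ and every $z\in L(D)$, some $z'\in L(D\cap T)$ agrees with $z$ on $H\cap T$.

Summing over subtiles shows that an $n$-core is an $n'$-core for all $n'\ge n$.

**Lemma 4.2.** *For some $n$, the set $D$ has an $n$-core of measure at least $\mu(D)/50$.*

*Proof.* We may assume that $\mu(D)>0$. Restricting the system and normalizing the measure, we take $D=X$.

For a tile $T$, let $M_T$ be the matroid whose circuits are the minimal nonempty supports of vectors in $L(T)^\perp\subset\mathbb R^T$. It is dual to the column matroid of a totally unimodular matrix, so it is regular. Each circuit supports a $\{0,\pm1\}$-vector in $L(T)^\perp$, unique up to sign. Call the circuit *permanent* if this vector is orthogonal to all of $L(X)$. Call $x$ *$(r,n)$-stable* if, in the matroid of its $n$-tile, every circuit through $x$ of size at most $r$ is permanent.

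*Step 1. For fixed $x$ and $r$, the point $x$ is $(r,n)$-stable for all large $n$.* Otherwise there are nonpermanent circuit vectors $w_n$, for infinitely many $n$, with $w_n(x)\ne0$ and at most $r$ nonzero entries. A subsequence converges pointwise to a nonzero vector $w$ of finite support. The tiles of $x$ exhaust its class, so $w\perp L(X)$. For large $n$ in the subsequence, $\operatorname{supp}w\subset\operatorname{supp}w_n$. Minimality gives $w_n=\pm w$, a contradiction.

*Step 2. Verifying (3.1).* Choose $m$ and $k$ so that the $(2,m)$-stable points whose $m$-tiles have size at most $k$ have measure at least $0.99$. Put $r=r(k)$. Choose $n\ge m$ so that the $(r,n)$-stable points have measure at least $0.99$. Let $X^*$ be the intersection of these two sets.

Fix an $n$-tile $T$, and partition $T\cap X^*$ into blocks by the $m$-tiles. Let a circuit of $M_T$ inside $X^*$, with vector $w$, meet an $m$-tile $Q$ in one or two elements. Then $w|_Q\perp L(Q)$, so the support of $w|_Q$ contains a circuit of $M_Q$. That circuit is permanent, hence dependent in $M_T$. By minimality it equals the original circuit. This proves (3.1) for the restriction of $M_T$ to $X^*$.

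*Step 3. Choosing the core.* Apply Theorem 3.1 in each $n$-tile with the weights $m_T$. The choices are finite and can be made in a Borel way. Their union $H$ has measure at least $0.98/48>1/50$.

Every circuit of $M_T$ inside $H$ has size at most $r$ and is therefore permanent. The vectors of these circuits span all vectors in $L(T)^\perp$ supported in $H\cap T$. Hence the restrictions of $L(T)$ and of $L(X)$ to $H\cap T$ have the same orthogonal complement, and they coincide. □

**Theorem 4.3.** *For every $\varepsilon>0$ and all sufficiently large $n$, the space $X$ has an $n$-core of measure greater than $1-\varepsilon$.*

*Proof.* Let $H$ be an $n$-core of $X$ and $H'$ an $n$-core of $X\setminus H$. We claim that $H\cup H'$ is an $n$-core of $X$.

Given $z\in L(X)$, choose $z_T\in L(T)$ agreeing with $z$ on $H\cap T$, with $z_T=0$ whenever $z|_T=0$. Then $z'=z-\sum_Tz_T$ belongs to $L(X\setminus H)$. Choose $z'_T\in L(T\setminus H)$ agreeing with $z'$ on $H'\cap T$. The vector $z_T+z'_T$ agrees with $z$ on $(H\cup H')\cap T$, which proves the claim.

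After $j$ applications of Lemma 4.2, increasing $n$ as necessary, the complement of the core has measure at most $(49/50)^j$. □

## 5. Rounding and the convexity theorem

**Theorem 5.1.** *Under assumptions 1–3, let $f\in\mathcal K$ be separated. The following are equivalent.*

(a) *On almost every class, all fluxes of $f$ are integers.*

(b) *For every $d$ and every $\varphi\in L^1(\mu;\mathbb R^d)$, there is a feasible set $S$ with $\{f=1\}\subset S\subset\{f>0\}$ such that*

$$\int_S\varphi\,d\mu=\int_Xf\varphi\,d\mu\tag{5.1}$$

*and, on almost every class, $\langle w,\chi_S\rangle=\langle w,f\rangle$ for all conserved vectors $w$ of $D_f$.*

We use two facts about a finite set $T$.

**(R1)** Every $z\in L(T)$ is the mean of a random integer vector $z'\in L(T)$ with $\lfloor z\rfloor\le z'\le\lceil z\rceil$. This is the Hoffman–Kruskal theorem. We call $z'$ a *rounding* of $z$.

**(R2)** There is a symmetric random vector $u\in L(T)\cap\{0,\pm1\}^T$ such that $\mathbb P(u(x)\ne0)=1/2$ at every $x$ where some vector of $L(T)$ is nonzero.

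To prove (R2), reduce the integer vectors of $L(T)$ modulo 2. By scaling and (R1), each such coordinate $x$ is a nonzero functional on the resulting $\mathbb F_2$-space. Choose an element of this space uniformly and lift it to an integer vector $v\in L(T)$. Let $v'$ be a rounding of $v/2$, and take $u=\pm(v-2v')$ with an independent fair sign.

The next lemma makes a solution nearly integral while keeping it away from the bounds. Random perturbation along cycles at many scales is an idea from [3]. Cores allow us to use it without a graph.

**Lemma 5.2.** *Let $f$ be a Slater point with integer fluxes, let $\varphi\in L^1(\mu;\mathbb R^d)$, and let $0<\varepsilon<1$. There is a Slater point $h$ with the same fluxes such that*

$$\int h\varphi\,d\mu=\int f\varphi\,d\mu,\qquad\int h(1-h)\,d\mu\le3\varepsilon.\tag{5.2}$$

*Proof.* Let $\eta\le f\le1-\eta$. Choose integers $N>1/(\varepsilon\eta)$ and $t\ge N^2/\varepsilon$.

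*Step 1. Nested cores.* For fixed $n$, the union of the $n$-tiles meeting a set has small measure when that set has small measure. This follows from quasi-invariance, finiteness of the tiles and the Borel–Cantelli lemma.

Using Theorem 4.3 in the order $j=t,t-1,\dots,0$, we can therefore choose $n_t\le\dots\le n_0$ and $n_j$-cores $H_j$ of $X$ with the following bounds. The set $X\setminus H_t$ has measure less than $\varepsilon/(t+1)$. For $j<t$, so does the union of the $n_{j+1}$-tiles not contained in $H_j$.

Put $G_0=H_0$. For $j\ge1$, let $X_j$ be the union of the $n_j$-tiles contained in $G_{j-1}$, and put $G_j=X_j\cap H_j$. Then

$$G_0\supset X_1\supset G_1\supset\dots\supset X_t\supset G_t,\qquad\mu(X\setminus G_t)<\varepsilon.\tag{5.3}$$

*Step 2. Use of the fluxes.* Fix an $n_0$-tile $T_0$. The restriction $V$ of $L(X)$ to $T_0$ is a rational subspace, so $\mathbb Z^{T_0}+V$ is a closed subgroup of $\mathbb R^{T_0}$. Its annihilator consists of the conserved vectors supported in $T_0$. Since the fluxes are integers, $f|_{T_0}\in\mathbb Z^{T_0}+V$.

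Let $g\in f|_{T_0}+L(T_0)$, and let $T\subset T_0$ be an $n_j$-tile. The core property now shows that

$$\text{there is $y\in L(T)$ such that $g-y$ is integral on $H_j\cap T$.}\tag{5.4}$$

*Step 3. A random walk.* We construct random vectors $g_0,\dots,g_t\in f|_{T_0}+L(T_0)$. Each will have mean $f|_{T_0}$ and finitely many outcomes, and will satisfy

$$g_j(x)\in\{0,1/N,\dots,1\}\qquad(x\in G_j\cap T_0).\tag{5.5}$$

Take $y$ from (5.4) for $g=f|_{T_0}$ and $j=0$. Let $y'$ be a random rounding of $Ny$, and put $g_0=f|_{T_0}-y+y'/N$. Then $|g_0-f|<1/N<\eta$ on $T_0$. Hence $0\le g_0\le1$, and (5.5) holds.

Given $g_{j-1}$, consider an $n_j$-tile $T\subset X_j\cap T_0$ and put

$$Z=\{x\in H_j\cap T:g_{j-1}(x)\in\{0,1\}\}.$$

Take $y$ from (5.4) for $g_{j-1}$ and subtract a rounding of $y$. The difference belongs to $L(T\setminus Z)$ and is nonzero throughout $(H_j\cap T)\setminus Z$. Apply (R2) to $T\setminus Z$, and set $g_j=g_{j-1}+u/N$ on $T$. Outside $X_j$, set $g_j=g_{j-1}$.

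Conditionally on the past, each nonintegral coordinate in $G_j$ moves up by $1/N$ with probability $1/4$ and down by $1/N$ with probability $1/4$. Otherwise it stays fixed. The integral coordinates in $G_j$ do not move. Thus (5.5) and the mean are preserved.

A coordinate in $X_j\setminus G_j$ may leave $[0,1]$ by $1/N$, but by (5.3) it never moves again. Consequently

$$-1/N\le g_t\le1+1/N\quad\text{on }T_0.\tag{5.6}$$

Let $x\in G_t\cap T_0$ and $p_j=\mathbb P(0<g_j(x)<1)$. Step $j$ decreases the expectation of $g(x)(1-g(x))$ by $p_{j-1}/(2N^2)$. This expectation stays in $[0,1/4]$, and $p_j$ is nonincreasing. Hence $p_t\le N^2/(2t)\le\varepsilon$.

Put $\tilde h=(1-\varepsilon)g_t+\varepsilon f|_{T_0}$ and $\eta'=\varepsilon\eta-1/N>0$. Where $g_t\in\{0,1\}$, we have $\tilde h(1-\tilde h)\le\varepsilon$. Together with (5.6), this gives

$$\begin{gathered}\tilde h\in f|_{T_0}+L(T_0),\qquad\eta'\le\tilde h\le1-\eta',\qquad\mathbb E\tilde h=f|_{T_0},\\ \mathbb E\big[\tilde h(1-\tilde h)\big]\le2\varepsilon\quad\text{on }G_t\cap T_0.\end{gathered}\tag{5.7}$$

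*Step 4. Removing the randomness.* The conditions (5.7) are Borel in the tile and in the finite list of outcomes and probabilities. By the Jankov–von Neumann theorem [14], such a list can be chosen measurably for almost every tile.

We use the Dvoretzky–Wald–Wolfowitz form of Lyapunov's theorem [10]. Let $\nu$ be finite and nonatomic, let $\psi_1,\dots,\psi_l$ be integrable vector functions, and let $\pi_1,\dots,\pi_l\ge0$ be measurable with sum one. Then some measurable partition $B_1,\dots,B_l$ satisfies

$$\sum_i\int_{B_i}\psi_i\,d\nu=\sum_i\int\pi_i\psi_i\,d\nu.$$

Divide the space of $n_0$-tiles according to the number of outcomes $h_i$. On each part, apply this theorem to $\nu_{n_0}$, the outcome probabilities, and

$$\psi_i(T_0)=\sum_{x\in T_0}m_{T_0}(x)\big(h_i(x)\varphi(x),\ h_i(x)(1-h_i(x))\big).$$

This selects one outcome on each tile. By (2.1), (5.3) and (5.7), the resulting function $h$ satisfies (5.2). The restriction of $h-f$ to every $n_0$-tile lies in $L(X)$. So $Ch=b$, and the fluxes are unchanged. □

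*Proof of Theorem 5.1.* Clearly (b) implies (a). Assume (a). The case $\mu(D_f)=0$ is trivial. Otherwise restrict the system to $D_f$, move the integral coordinates to the right-hand side, and normalize $\mu$. We may thus assume that $f$ is a Slater point.

Put $f_0=f$. Obtain $f_{m+1}$ from $f_m$ by Lemma 5.2, with $\varepsilon=2^{-m-1}$ and the vector function $(\varphi,f_0,\dots,f_m)$. Then $f_{m+1}-f_m$ is orthogonal to $f_0,\dots,f_m$ in $L^2(\mu)$. The increments are pairwise orthogonal and the sequence is bounded, so it converges in $L^2$ to some $g$ with $0\le g\le1$.

By (5.2), $\int g(1-g)\,d\mu=0$. Hence $g=\chi_S$ for a measurable set $S$, and (5.1) holds. A subsequence converges almost everywhere, and therefore at every point of almost every class. Rows and conserved vectors have finite support, so the equations and the fluxes pass to the limit. □

For $\varphi\in L^1(\mu;\mathbb R^d)$, write $J(f)=\int f\varphi\,d\mu$ and $W=\{J(\chi_S):S\text{ is feasible}\}$.

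**Corollary 5.3.** *Suppose that the system is controllable and has a Slater point. Then $J(f)\in W$ for every Slater point $f$. The set $J(\mathcal K)$ is compact and convex, and*

$$\operatorname{ri}J(\mathcal K)\subset W\subset J(\mathcal K),\tag{5.8}$$

*where $\operatorname{ri}$ denotes relative interior. The characteristic functions of feasible sets are weak\* dense in $\mathcal K$.*

*Proof.* Let $f$ be a Slater point and fix a class. By the Hoffman–Kruskal theorem, every finite subsystem has a $\{0,1\}$-solution. Compactness gives such a solution $p$ on the whole class. By controllability, $f-p$ agrees with an element of $L(X)$ on the support of any conserved vector $w$. Thus $\langle w,f\rangle=\langle w,p\rangle\in\mathbb Z$, and Theorem 5.1 applies.

The set $\mathcal K$ is convex, uniformly bounded and closed in $L^2$, hence weak\* compact. For $g\in\mathcal K$ and $0<\alpha\le1$, the function $(1-\alpha)g+\alpha f$ is a Slater point. These points are dense in $\mathcal K$, and their images cover $\operatorname{ri}J(\mathcal K)$. This proves (5.8). Density follows because $\varphi$ is arbitrary. □

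For instance, take a hyperfinite $d$-regular bipartite graph with one-ended components and finitely many integrable edge weights. Some measurable perfect matching carries exactly $1/d$ of each weight.

**Example 5.4.** The condition $0<f<1$ cannot replace separation, even for mere existence in a controllable system.

Let $\tau$ be an irrational rotation of the circle $\Omega$. On $\Omega\times\mathbb Z$, take the following edges $e$ with labels $c(e)$:

$$\begin{aligned}(\omega,n)&\to(\omega,n+1),&c&=0;\\(\omega,0)&\to(\tau\omega,0),&c&=0;\\(\omega,n)&\to(\tau^{\pm2}\omega,n+1),&c&=\pm1;\\(\omega,-n)&\to(\omega,n)\quad(n\ge1),&c&=0.\end{aligned}$$

The edge set $X$ is a countable union of circles. Give them Lebesgue measure with positive weights of sum one. The relation given by the components is hyperfinite.

We require that $f+c$ be the difference of a potential $h$ on each component. The first two families of edges form a spanning forest, so this is a controllable system of type 2.4(c). For a strictly increasing sequence $(a_n)_{n\in\mathbb Z}$ in $(0,1)$, the potential $h(\tau^i\omega,n)=i/2+a_n$ gives a Borel solution with $0<f<1$ everywhere.

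Suppose a feasible set exists. Its potential can be taken integral. It is nondecreasing in $n$, and $h(\omega,n)\le h(\omega,-n)+1\le h(\omega,0)+1$ for $n\ge1$. So it has an integer limit $h_\infty(\omega)$. The third family of edges forces $h_\infty(\tau^2\omega)=h_\infty(\omega)+1$.

The integer function $\delta(\omega)=h_\infty(\tau\omega)-h_\infty(\omega)$ is measurable, being a limit of sums along paths. It satisfies $\delta+\delta\circ\tau=1$. Ergodicity of $\tau^2$ makes it constant, hence equal to $1/2$, a contradiction.

## 6. Properties of optimal solutions

Following Morris [16], a set function $F$ is *differentiable* at $S^*$, with derivative $\varphi\in L^1(\mu)$, if

$$F(S)-F(S^*)=\int\varphi(\chi_S-\chi_{S^*})\,d\mu+o\big(\mu(S\triangle S^*)\big).\tag{6.1}$$

**Theorem 6.1.** *Suppose that the system is controllable and has a Slater point. Let $S^*$ be a local minimum of (2.2) in the metric $\mu(S\triangle S')$. Let $F_0,\dots,F_s$ have derivatives $\varphi_0,\dots,\varphi_s$ at $S^*$. Then there are $\lambda_0,\dots,\lambda_s\ge0$, not all zero, such that $\lambda_iF_i(S^*)=0$ for $i\ge1$ and*

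$$\sum_{i=0}^s\lambda_i\int\varphi_i(g-\chi_{S^*})\,d\mu\ge0\qquad\text{for all }g\in\mathcal K.\tag{6.2}$$

*If some $g\in\mathcal K$ satisfies $F_i(S^*)+\int\varphi_i(g-\chi_{S^*})\,d\mu<0$ for all $i\ge1$, one can take $\lambda_0=1$.*

*Proof.* The separation argument is that of [8, 16], and Corollary 5.3 supplies the variations. Put $c_0=0$ and $c_i=F_i(S^*)$ for $i\ge1$. Define

$$\ell_i(g)=c_i+\int\varphi_i(g-\chi_{S^*})\,d\mu.$$

Suppose that some $g\in\mathcal K$ has $\ell_i(g)<0$ for every $i$. After mixing in a small multiple of a Slater point, we may assume that $g$ is a Slater point. Then so is $g_\alpha=(1-\alpha)\chi_{S^*}+\alpha g$ for $0<\alpha\le1$.

Choose a feasible set $S_\alpha$ with the same integrals as $g_\alpha$ against $\varphi_0,\dots,\varphi_s$ and $1-2\chi_{S^*}$. The last integral gives

$$\mu(S_\alpha\triangle S^*)=\alpha\int|g-\chi_{S^*}|\,d\mu\le\alpha.$$

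By (6.1),

$$\begin{aligned}F_0(S_\alpha)&=F_0(S^*)+\alpha\ell_0(g)+o(\alpha),\\F_i(S_\alpha)&=(1-\alpha)c_i+\alpha\ell_i(g)+o(\alpha)\qquad(i\ge1).\end{aligned}$$

For small $\alpha$ this contradicts local optimality.

The convex set $(\ell_0,\dots,\ell_s)(\mathcal K)$ therefore misses the open negative orthant. Separation gives a nonzero $\lambda\ge0$ with $\sum_i\lambda_i\ell_i\ge0$ on $\mathcal K$. Taking $g=\chi_{S^*}$ yields $\lambda_ic_i=0$ for all $i$, and (6.2) follows. Under the last hypothesis, $\lambda_0=0$ would make this sum negative at $g$. So $\lambda_0>0$, and we normalize. □

## 7. The range for periodic systems

Inclusion (5.8) assumes controllability and leaves the boundary undecided. For periodic systems over a Bernoulli shift, both limitations can be removed.

Let a countable group $\Gamma$ act by shifts on $\Omega=[0,1]^\Gamma$, with product Lebesgue measure $P$. Consider measurable sets $S_1,\dots,S_k\subset\Omega$ satisfying

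$$\sum_{j=1}^k\sum_{\gamma\in\Gamma}c_{ij}(\gamma)\chi_{S_j}(\gamma\omega)=b_i\quad\text{a.e.}\qquad(i=1,\dots,m).\tag{7.1}$$

Here $b_i\in\mathbb Z$, and the $c_{ij}$ are supported in a finite set $\Sigma$. These are the *factor of iid* solutions of the system. Let $C$ be its matrix on an orbit, with entry $c_{ij}(\gamma)$ in row $(\delta,i)$ and column $(\gamma\delta,j)$. Put

$$\begin{aligned}W&=\{(P(S_1),\dots,P(S_k)):\text{(7.1) holds}\},\\\Pi&=\Big\{a\in[0,1]^k:\sum_{j,\gamma}c_{ij}(\gamma)a_j=b_i\text{ for all }i\Big\}.\end{aligned}$$

For $I\subset\{1,\dots,k\}$, let $\Lambda_I\subset\mathbb Z^k$ be the group of vectors $\big(\sum_\gamma w(\gamma,j)\big)_j$, where $w$ is a conserved vector of $\Gamma\times I$. Write $I(a)=\{j:0<a_j<1\}$.

**Theorem 7.1.** *If $\Gamma$ is amenable and $C$ is totally unimodular, then*

$$W=\{a\in\Pi:\langle\lambda,a\rangle\in\mathbb Z\text{ for all }\lambda\in\Lambda_{I(a)}\}.\tag{7.2}$$

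*In particular, $W$ is a finite union of relatively open rational polytopes. If $\Gamma$ is not amenable, (7.2) fails for some totally unimodular system (7.1).*

*Proof.* Assume first that $\Gamma$ is amenable. The action is essentially free. If $a$ belongs to the right-hand side of (7.2), then $f(\omega,j)=a_j$ is a separated solution with integer fluxes. Theorem 5.1 gives $a\in W$. The first two steps below prove the reverse inclusion.

*Step 1. The space $L(\Gamma\times I)$ is dense in the kernel of $C$ in $\ell^2(\Gamma\times I)$.* This is a known dimension argument (cf. [11]). Let $\mathcal H$ be the orthogonal complement of $L(\Gamma\times I)$ in that kernel. It is invariant under right translations. Hence the sum $\theta$ of the diagonal entries of its orthogonal projection over $\{\gamma\}\times I$ does not depend on $\gamma$.

Let $\Phi$ run through a left Følner sequence. Let $V_\Phi$ consist of the vectors on $\Phi\times I$ annihilated by the rows with $\Sigma\delta\subset\Phi$. Only $o(|\Phi|)$ other rows meet $\Phi\times I$. Thus $L(\Phi\times I)$ has codimension $o(|\Phi|)$ in $V_\Phi$.

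The restriction of a vector of $\mathcal H$ to $\Phi\times I$ lies in $V_\Phi$ and is orthogonal to $L(\Phi\times I)$. The compression of the projection to $\Phi\times I$ is therefore a positive contraction of rank $o(|\Phi|)$. Its trace is $\theta|\Phi|$, so $\theta=0$ and $\mathcal H=0$.

*Step 2. Necessity.* Let $a\in W$ come from $S_1,\dots,S_k$. Integration shows that $a\in\Pi$. Put $I=I(a)$ and $\zeta_j=\chi_{S_j}-a_j$, so that $\zeta_j=0$ for $j\notin I$.

Take a real orthonormal basis of $L^2[0,1]$ containing $1$. Its nonconstant finite products over the coordinates form an orthonormal basis of the mean-zero functions on $\Omega$. The group permutes this basis with finite stabilizers. For each basis element $\xi$, Bessel's inequality shows that

$$z_\xi(\gamma,j)=\int\zeta_j(\gamma\omega)\xi(\omega)\,dP(\omega)$$

belongs to $\ell^2(\Gamma\times I)$. Moreover, $Cz_\xi=0$.

By Step 1, $\langle w,z_\xi\rangle=0$ for every conserved vector $w$ of $\Gamma\times I$. The mean-zero function $\sum_{\gamma,j}w(\gamma,j)\zeta_j(\gamma\omega)$ is thus orthogonal to every $\xi$, and it vanishes. Consequently, for almost every $\omega$,

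$$\sum_{\gamma,j}w(\gamma,j)a_j=\sum_{\gamma,j}w(\gamma,j)\chi_{S_j}(\gamma\omega)\in\mathbb Z.$$

This proves (7.2). Each $\Lambda_I$ is finitely generated, and each generator takes only finitely many integer values on the cube. The description by polytopes follows.

*Step 3. Nonamenable groups.* The same basis shows that the mean-zero functions embed in a multiple of the regular representation. If $\Gamma$ is not amenable, this representation has no almost invariant vectors. Hence there are a finite set $\Sigma'\subset\Gamma\setminus\{e\}$ and $\kappa>0$ such that

$$\sum_{\gamma\in\Sigma'}P(S\triangle\gamma^{-1}S)\ge\kappa\qquad\text{whenever }P(S)=1/2.$$

Consider the system

$$\chi_S(\gamma\omega)-\chi_S(\omega)-\chi_{A_\gamma}(\omega)+\chi_{B_\gamma}(\omega)=0\qquad(\gamma\in\Sigma').$$

Its matrix is the transposed incidence matrix of a directed graph with signed unit columns appended. It is totally unimodular, and it is controllable as in Example 2.4(d).

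The constant vector $a=(1/2,\varepsilon,\dots,\varepsilon)$, with $0<\varepsilon<1$, lies in the kernel. Its fluxes therefore vanish, and it belongs to the right-hand side of (7.2). But every solution satisfies $S\triangle\gamma^{-1}S\subset A_\gamma\cup B_\gamma$. So $a\notin W$ when $2|\Sigma'|\varepsilon<\kappa$. □

**Example 7.2.** For perfect matchings of the honeycomb lattice, $\Gamma=\mathbb Z^2$ and $\Pi$ is the triangle $a_1+a_2+a_3=1$ of densities of the three edge directions. Its relative interior lies in $W$ by Corollary 5.3, and its vertices clearly do too.

On an open side, the fractional edges form two-sided infinite paths. Each single edge then gives a conserved vector with nonintegral flux. By Theorem 7.1, $W$ is exactly the open triangle together with its three vertices. It is neither closed nor convex, so (5.8) cannot be strengthened to equality with $J(\mathcal K)$.
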